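\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}{H}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}

\title{On the failure of the least square penalty for the constrained $\ell_0$ regularization under restricted isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained $\ell_0$ regularization is commonly replaced by its least square penalty problem. Small examples show that the two problems can have no common optimal solution. We prove that this failure occurs, for suitable data, on every underdetermined matrix with a small restricted isometry constant. Let $A$ be a real matrix with linearly dependent unit columns whose lower restricted isometry constant of order $s\ge2$ is at most $(s-1)/(2s+1)$. Then there is a nonempty open set of data $b$ for which the two problems have no common optimal solution, for every penalty parameter and every noise level $\sigma$ with $\sqrt{2/(s+1)}\,\|b\|_2\le\sigma<\|b\|_2$. For these data, every nonzero optimal solution of the penalty problem has more than $s$ nonzero entries. The bound on the constant tends to $1/2$, and the last conclusion is false if the bound is replaced by $0.511$. Under a stronger bound on the constant of order $k+s$, where $k\le s$, every signal with $k$ nonzero entries admits a noise vector for which the constrained problem recovers it exactly, while no optimal solution of the penalty problem has between $k$ and $s$ nonzero entries. The proofs rest on a correlation inequality for the sparse minimizers of $\|Ax\|_2/\|x\|_1$.
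\end{abstract}

\section{Introduction}
In sparse reconstruction one observes
\begin{equation}\label{model}
b=Ax^*+\eta,
\end{equation}
where $A$ is a real $m\times n$ matrix, the signal $x^*\in\R^n$ has few nonzero entries, and $\eta\in\R^m$ is noise. Let $\|x\|_0$ denote the number of nonzero entries of $x$. Given a noise level $\sigma\ge0$, the natural model for $x^*$ is the constrained $\ell_0$ regularization problem
\begin{equation}\label{C}
\min\{\|x\|_0:\ \|Ax-b\|_2\le\sigma,\ x\in\R^n\}.
\end{equation}
Many algorithms work instead with the least square penalty problem
\begin{equation}\label{P}
\min\Big\{\|x\|_0+\frac\lambda2\|Ax-b\|_2^2:\ x\in\R^n\Big\},\qquad\lambda>0.
\end{equation}
They include iterative hard thresholding \cite{BD}, active set methods \cite{JJL}, and methods that follow the solutions as $\lambda$ varies \cite{ECS,HM,SIDB}. To use them for \eqref{C}, one needs a $\lambda$ for which the two problems have a common optimal solution. Throughout, an optimal solution is a global minimizer.

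Nikolova \cite{Nik} and Soussen, Idier, Duan and Brie \cite{SIDB} showed that an optimal solution of \eqref{P} is a best approximation of $b$ at its own sparsity level, and that the converse can fail. Zhang and Li \cite{ZL} characterized when \eqref{C} and \eqref{P} share an optimal solution, in terms of the best sparse approximation errors of the given $b$. They gave a $4\times5$ example in which the true signal solves \eqref{C} but solves \eqref{P} for no $\lambda$. They also constructed exact penalty functions, which depend on $\sigma$.

These works leave open which matrices admit such a failure. The columns in the example of \cite{ZL} are strongly correlated, and orthonormal columns admit no failure. One may therefore expect the nearly orthonormal systems of compressed sensing to be safe. There are positive results for such matrices, but they also restrict the data. Jiao, Jin and Lu \cite{JJL} require $\|\eta\|_2$ to be small compared with the smallest nonzero entry of $x^*$. Zhang and Zhang \cite{ZZ} require null consistency, which says that zero is optimal when the data are a certain multiple of the noise. We know of no earlier result that derives a failure from restricted isometry and redundancy alone. That is the purpose of this paper.

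Rescaling the columns of $A$ only rescales the optimal solutions. We therefore assume throughout that the columns $a_1,\dots,a_n$ have unit $\ell_2$-norm and that $n\ge2$. The coherence and the lower restricted isometry constant of order $s$ are
\[
\mu:=\max_{i\ne j}|\langle a_i,a_j\rangle|,\qquad
\delta_s:=1-\min\{\|Ax\|_2^2:\ \|x\|_2=1,\ \|x\|_0\le s\}.
\]
The number $\delta_s$ is at most the usual two-sided constant of \cite{CT}. We also set
\[
c_s:=\frac{2s+1}{s+2},
\]
which increases to $2$. Most of our results use the following assumption.

\begin{hypothesis}
The columns of $A$ are linearly dependent, $s\ge2$ is an integer, and $\delta_s\le\frac{s-1}{2s+1}$. Equivalently, the last condition is $c_s(1-\delta_s)\ge1$.
\end{hypothesis}

Linear dependence is automatic when $n>m$. Our results are the following.
\begin{itemize}
\item Under H1 there is a data vector for which \eqref{P} returns, for every $\lambda$, either zero or an exact fit with more than $s$ nonzero entries. For all $b$ in an open cone around this vector, \eqref{C} and \eqref{P} have no common optimal solution whenever $\sqrt{2/(s+1)}\,\|b\|_2\le\sigma<\|b\|_2$ (Theorem \ref{thm:main}).
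\item Suppose that the columns are linearly dependent, $s\ge2$, $1\le k\le s$ and $c_s(1-\delta_{k+s})^2>1$. Then for \emph{every} $x^*$ with $k$ nonzero entries there is a noise vector such that $x^*$ is the unique optimal solution of \eqref{C} with $\sigma=\|\eta\|_2$, while no optimal solution of \eqref{P} has between $k$ and $s$ nonzero entries (Theorem \ref{thm:signal}).
\item Under H1, the loss of all nonzero solutions with at most $s$ nonzero entries persists for fidelity terms that are positive away from zero and grow with degree at most $2c_s(1-\delta_s)$. If $c_s(1-\delta_s)>1$, a similar statement holds for bridge penalties and for minimax concave penalties with parameter below $c_s$ (Section \ref{sec:other}).
\item The bound in H1 tends to $1/2$. For no $s\ge2$ does $\delta_s<0.511$ suffice for the loss of all these solutions (Corollary \ref{cor:sharp}).
\end{itemize}
These statements hold for all matrices in a class and for suitably chosen data. They do not estimate how often the failure occurs for data drawn independently of $A$.

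The main difficulty is that H1 says nothing about where the dependence among the columns lies. We need a group of columns that gains more per column than any smaller group of columns of $A$, including groups that use other columns. We obtain it from a sparse minimizer of $\|Ax\|_2/\|x\|_1$, and show that minimality controls its correlation with every column. Controlling inner products by an extremal signed combination is an idea that goes back to Bang \cite{Bang}. One step of our argument is a deterministic relative of Maurey's sampling lemma \cite{Pisier}.

Section \ref{sec:ext} constructs the extremal vector. Section \ref{sec:rel} uses it to compare \eqref{C} and \eqref{P}, and Section \ref{sec:signal} treats a prescribed signal. Other penalties are considered in Section \ref{sec:other}, and the sharpness of the constants in Section \ref{sec:sharp}. Section \ref{sec:num} contains a numerical example, and Section \ref{sec:con} concludes.

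\section{Existence of an extremal sparse vector}\label{sec:ext}
This section concerns the matrix $A$ alone. We first define a coherence of higher order and then prove the inequality on which the paper rests.

\begin{definition}
For an integer $k\ge1$, let
\[
r_k:=\min\{\|Ax\|_2^2:\ \|x\|_1=1,\ \|x\|_0\le k\}.
\]
A vector attaining this minimum is called \emph{$k$-extremal}. For $k\ge2$, let
\[
\nu_k:=\frac{1-kr_k}{k-1}.
\]
\end{definition}

The minimum is taken over a compact set, and $1=r_1\ge r_2\ge\dots\ge0$. Since $\|x\|_1^2\le\|x\|_0\|x\|_2^2$, we have
\begin{equation}\label{rdelta}
kr_k\ge1-\delta_k.
\end{equation}
A direct computation gives $r_2=(1-\mu)/2$, so $\nu_2=\mu$. We write $e_i$ for the $i$th coordinate vector.

\begin{lemma}\label{lem:key}
Let $k\ge2$ and let $x$ be $k$-extremal. Then the following hold:
\begin{itemize}
\item[(i)] $\langle a_i,Ax\rangle=r_k\sgn(x_i)$ for $i\in\supp(x)$.
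\item[(ii)] $\nu_{k+1}\le\nu_k$.
\item[(iii)] $|\langle a_i,Ax\rangle|\le\nu_k$ for $i\notin\supp(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
We begin with Item (i). Among vectors near $x$ with the same support, the constraint $\|z\|_1=1$ is the linear equation $\sum_i\sgn(x_i)z_i=1$. Hence there is a multiplier $c$ with $\langle a_i,Ax\rangle=c\sgn(x_i)$ on $\supp(x)$. Multiplying by $x_i$ and summing gives $c=r_k$.

For Item (ii), we claim that
\begin{equation}\label{delete}
r_k\le r_{k+1}+\frac{1-r_{k+1}}{k^2}.
\end{equation}
Let $z$ be $(k+1)$-extremal. If $\|z\|_0\le k$, then $r_k=r_{k+1}$ and \eqref{delete} is clear. Otherwise some $i\in\supp(z)$ has $t:=|z_i|\le1/(k+1)$. Put $y:=Az$ and $a:=\sgn(z_i)a_i$. The vector $z':=(z-z_ie_i)/(1-t)$ satisfies $\|z'\|_1=1$, $\|z'\|_0=k$ and
\[
Az'=y+\frac t{1-t}(y-a).
\]
Item (i), applied to $z$, gives $\langle a,y\rangle=r_{k+1}=\|y\|_2^2$. Thus $y$ is orthogonal to $y-a$, and $\|y-a\|_2^2=1-r_{k+1}$. As $t/(1-t)\le1/k$, inequality \eqref{delete} follows. Now $1-r_k=\frac{k-1}k(1+\nu_k)$, so \eqref{delete} reads
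\[
\frac{k-1}k(1+\nu_k)\ge\frac{k^2-1}{k^2}\cdot\frac k{k+1}(1+\nu_{k+1})=\frac{k-1}k(1+\nu_{k+1}).
\]
This is Item (ii).

For Item (iii), let $i\notin\supp(x)$, and write $\langle a_i,Ax\rangle=\varsigma\beta$ with $\beta\ge0$ and $\varsigma=\pm1$. The vector $(kx-\varsigma e_i)/(k+1)$ has unit $\ell_1$-norm and at most $k+1$ nonzero entries. Hence
\[
(k+1)^2r_{k+1}\le k^2r_k-2k\beta+1.
\]
By Item (ii), the left side is at least $(k+1)(1-k\nu_k)$. Moreover, $k^2r_k=k-k(k-1)\nu_k$. Therefore
\[
2k\beta\le k(k+1)\nu_k-k(k-1)\nu_k=2k\nu_k.\qedhere
\]
\end{proof}

The correlations off the support are thus no larger than those on the support as long as $\nu_k\le r_k$, that is, $\nu_k\le1/(2k-1)$. We apply this at the first order where $kr_k$ falls below $1/c_s$.

\begin{proposition}\label{prop:ext}
Assume H1. There exist an integer $K>s$, a number $\theta\in(c_s,2)$ and a vector $u\in\R^n$ with $\|u\|_0\le K$ such that, with $v:=Au$, the following hold:
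\begin{itemize}
\item[(i)] $\|A^\top v\|_\infty=1$ and $\|v\|_2^2=\|u\|_1=\theta K$.
\item[(ii)] $jr_j\ge1/c_s$ for $1\le j<K$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $K$ be the least positive integer with $Kr_K<1/c_s$. It exists because linear dependence gives $r_n=0$. Item (ii) holds by this choice. For $j\le s$, \eqref{rdelta} and H1 give $jr_j\ge1-\delta_s\ge1/c_s$. Hence $K\ge s+1\ge3$.

Item (ii) with $j=K-1$ gives
\[
(K-2)\nu_{K-1}\le1-\frac1{c_s}=\frac{s-1}{2s+1}\le\frac{K-2}{2K-1},
\]
where the last step uses $K\ge s+1$. By Item (ii) of Lemma \ref{lem:key}, $\nu_K\le\nu_{K-1}\le1/(2K-1)$. Consequently,
\[
r_K=\frac{1-(K-1)\nu_K}K\ge\frac1{2K-1}\ge\nu_K.
\]
Set $\theta:=1/(Kr_K)$, so that $c_s<\theta\le2-1/K$. Let $x$ be $K$-extremal and put $u:=x/r_K$. Then $\|v\|_2^2=\|u\|_1=1/r_K=\theta K$. By Items (i) and (iii) of Lemma \ref{lem:key}, $|\langle a_i,v\rangle|$ equals $1$ on $\supp(u)$ and is at most $\nu_K/r_K\le1$ elsewhere.
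\end{proof}

\begin{remark}
Item (i) says that $v$ is a dual certificate for the $\ell_1$-minimality of $u$, in the non-strict form of the condition of Fuchs \cite{Fuchs}. Linear dependence was used only to guarantee that $K$ exists. The proposition therefore also holds for independent columns, provided that $kr_k<1/c_s$ for some $k$.
\end{remark}

\section{Relationship between the constrained problem and the least square penalty problem}\label{sec:rel}
We now take $v$ as the data. For $j\ge0$, let
\[
\rho_j(b):=\min\{\|Ax-b\|_2:\ \|x\|_0\le j\}.
\]
This is the distance from $b$ to a finite union of subspaces. It is attained, and it is continuous and positively homogeneous in $b$. The optimal value of \eqref{C} is the least $j$ with $\rho_j(b)\le\sigma$.

For later use we include the general penalty problem
\begin{equation}\label{Pphi}
\min\{\|x\|_0+\lambda\phi(\|Ax-b\|_2):\ x\in\R^n\},
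\end{equation}
where $\phi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing with $\phi(0)=0$. Its optimal value is $\min_j\{j+\lambda\phi(\rho_j(b))\}$, and this value is attained. Problem \eqref{P} is the case $\phi(z)=z^2/2$. Item (i) of the next lemma is the convex envelope criterion of \cite{Nik,SIDB,ZL}.

\begin{lemma}\label{lem:chord}
Let $b\in\R^m$ and write $\rho_j=\rho_j(b)$. Then the following hold:
\begin{itemize}
\item[(i)] If $0\le i<j<l$ and
\[
\phi(\rho_j)>\frac{l-j}{l-i}\,\phi(\rho_i)+\frac{j-i}{l-i}\,\phi(\rho_l),
\]
then for no $\lambda>0$ does \eqref{Pphi} have an optimal solution with exactly $j$ nonzero entries.
\item[(ii)] If $j\ge1$ and $r_j>0$, then $\rho_j^2\ge\|b\|_2^2-\|A^\top b\|_\infty^2/r_j$.
\end{itemize}
\end{lemma}
\begin{proof}
The optimal value of \eqref{Pphi} is at most any convex combination of $i+\lambda\phi(\rho_i)$ and $l+\lambda\phi(\rho_l)$. With the weights in Item (i), this combination is less than $j+\lambda\phi(\rho_j)$, which proves Item (i). If $\|x\|_0\le j$, then
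\[
\|Ax-b\|_2^2\ge\|b\|_2^2-2\|A^\top b\|_\infty\|x\|_1+r_j\|x\|_1^2.
\]
Minimizing the right side over $\|x\|_1$ gives Item (ii).
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Assume H1, and let $K>s$, $\theta$ and $v$ be given by Proposition \ref{prop:ext}. Then the following hold:
\begin{itemize}
\item[(i)] Let $b=v$. If $\lambda<2/\theta$, zero is the only optimal solution of \eqref{P}. If $\lambda>2/\theta$, the optimal solutions are the vectors with $Ax=b$ and $\|x\|_0=K$. If $\lambda=2/\theta$, these vectors and zero are the optimal solutions.
\item[(ii)] There is an open cone $U\subseteq\R^m$ containing $v$ with the following properties for every $b\in U$. Each of $1,\dots,K-1$ is the optimal value of \eqref{C} for an interval of noise levels, but for every $\lambda>0$, each nonzero optimal solution of \eqref{P} has at least $K$ nonzero entries. Problems \eqref{C} and \eqref{P} have no common optimal solution for any $\lambda>0$ and any $\sigma$ with
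\begin{equation}\label{range}
\sqrt{\frac2{s+1}}\;\|b\|_2\le\sigma<\|b\|_2.
\end{equation}
\item[(iii)] Let $\gamma:=\sqrt{c_s(1-\delta_s)}$ and $\epsilon:=(\gamma-1)/(\gamma+1)$. If $\|A^\top(b-v)\|_\infty\le\epsilon$, then for every $\lambda>0$, each nonzero optimal solution of \eqref{P} has more than $s$ nonzero entries.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with Item (i). We have $\rho_0(v)^2=\theta K$ and $\rho_K(v)=0$. For $1\le j<K$, Item (ii) of Lemma \ref{lem:chord} and Proposition \ref{prop:ext} give
\begin{equation}\label{above}
\rho_j(v)^2\ge\theta K-c_sj>\theta(K-j)=\Big(1-\frac jK\Big)\rho_0(v)^2.
\end{equation}
By Item (i) of Lemma \ref{lem:chord}, no optimal solution has $j$ nonzero entries. Inequality \eqref{above} also shows that $\rho_{K-1}(v)>0$, so $\|u\|_0=K$. The objective equals $\lambda\theta K/2$ at zero. At a vector with at least $K$ nonzero entries it is at least $K$, with equality exactly when $\|x\|_0=K$ and $Ax=b$. Item (i) follows.

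For Item (ii), let $U$ be the set of all $b$ such that
\[
\rho_j(b)^2>\Big(1-\frac jK\Big)\rho_0(b)^2+\frac jK\,\rho_K(b)^2
\quad\text{and}\quad
\rho_j(b)<\rho_{j-1}(b)\qquad(1\le j<K),
\]
and $\rho_{K-1}(b)^2<2\|b\|_2^2/(s+1)$. This is an open cone.

We check that $v\in U$. The first condition is \eqref{above}. For $1\le j<K$, the residual of a best approximation of $v$ by $j-1$ columns is a nonzero vector in the range of $A$. It is therefore correlated with some column, and $\rho_j(v)<\rho_{j-1}(v)$. Finally, the smallest nonzero entry of $u$ has modulus at most $\|u\|_1/K=\theta$. Deleting this entry gives
\[
\rho_{K-1}(v)^2\le\theta^2=\frac\theta K\|v\|_2^2<\frac2{s+1}\|v\|_2^2.
\]

Now let $b\in U$. For $1\le j<K$, the optimal value of \eqref{C} is $j$ when $\rho_j(b)\le\sigma<\rho_{j-1}(b)$. If $\sigma$ satisfies \eqref{range}, the optimal value lies in $\{1,\dots,K-1\}$. Item (i) of Lemma \ref{lem:chord} excludes all these levels from \eqref{P}. This proves Item (ii).

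For Item (iii), put $\alpha:=(1+\epsilon)^2/(1-\delta_s)$ and $\beta:=(1-\epsilon)^2\theta$. Since $(1+\epsilon)/(1-\epsilon)=\gamma$ and $\theta>c_s$, we have $\alpha<\beta$. As $\|A^\top b\|_\infty\le1+\epsilon$, Item (ii) of Lemma \ref{lem:chord} and \eqref{rdelta} give
\[
\rho_j(b)^2\ge\|b\|_2^2-\alpha j\qquad(1\le j\le s).
\]
On the other hand, $\langle v,b\rangle\ge\|v\|_2^2-\epsilon\|u\|_1=(1-\epsilon)\theta K$. Hence
\[
\rho_K(b)^2\le\|(1-\epsilon)v-b\|_2^2\le\|b\|_2^2-\beta K.
\]
Item (i) of Lemma \ref{lem:chord} now applies to the levels $0<j<K$ for each $j\le s$.
\end{proof}

\begin{remark}
Let $b=v$ and $\sigma=\rho_1(v)$. Then \eqref{C} has an optimal solution with one nonzero entry, while every optimal solution of \eqref{P} that is feasible for \eqref{C} has $K>s$ nonzero entries. More generally, for $\sigma=\rho_j(v)$ with $1\le j\le s$, the optimal value of \eqref{C} is $j$. Its Lagrangian dual value, for the squared constraint, is
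\[
\sup_{\lambda>0}\Big\{\min\Big(\frac{\lambda\theta K}2,K\Big)-\frac{\lambda\sigma^2}2\Big\}=K-\frac{\sigma^2}\theta\le\frac j{c_s(1-\delta_s)}.
\]
So the dual bound loses a factor close to two or more when $s$ is large and $\delta_s$ is small.
\end{remark}

\begin{remark}
The radius $\epsilon$ in Item (iii) does not depend on $m$ or $n$. For instance, $\epsilon>0.07$ when $s\ge12$ and $\delta_s\le1/4$. If $b$ is $v$ plus centered Gaussian noise with independent entries of variance at most $\epsilon^2/(4\ln n)$, a union bound shows that Item (iii) applies with probability at least $1-1/n$.
\end{remark}

\begin{remark}
Let $n>m$. Since $\delta_s\le(s-1)\mu$, H1 holds whenever $2\le s\le(1/\mu-1)/2$. Up to one level, this is the classical range $s<(1+1/\mu)/2$ of unique sparse representation \cite{DE}. If a matrix with unnormalized columns has two-sided constant $\delta'\le(s-1)/(3s+3)$ of order $s$, then after normalization $\delta_s\le2\delta'/(1+\delta')\le(s-1)/(2s+1)$. Gaussian matrices therefore satisfy H1 with high probability for $2\le s\le cm/\ln(en/m)$, where $c>0$ is an absolute constant \cite[Theorem 9.2]{FR}. No optimal solution of \eqref{P} has more than $m$ nonzero entries, so for these matrices the number of lost levels is the largest possible up to a factor of order $\ln(en/m)$.
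\end{remark}

Lemma \ref{lem:key} also characterizes exactness among incoherent matrices of any shape.

\begin{corollary}
Suppose that $\mu\le1/3$. The following statements are equivalent:
\begin{itemize}
\item[(i)] For every $b$ and every $\sigma$ for which \eqref{C} is feasible, some $\lambda>0$ gives \eqref{C} and \eqref{P} a common optimal solution.
\item[(ii)] The columns of $A$ are orthogonal.
\end{itemize}
\end{corollary}
\begin{proof}
Suppose that $0<\mu\le1/3$, so that $\nu_2=\mu\le r_2$. Let $x$ be $2$-extremal and $b:=Ax/r_2$. Lemma \ref{lem:key} gives $\|A^\top b\|_\infty=1$, and $\|b\|_2^2=2/(1-\mu)>2$. Thus $\rho_1(b)^2=\|b\|_2^2-1>\rho_0(b)^2/2$ and $\rho_2(b)=0$. By Lemma \ref{lem:chord}, Item (i) fails for $\sigma=\rho_1(b)$.

Conversely, let the columns be orthogonal and let $j$ be the optimal value of \eqref{C}. If $j=0$, any small $\lambda$ works. Otherwise the $j$th largest modulus $t$ among the entries of $A^\top b$ is positive. Keeping $j$ entries of largest modulus solves both \eqref{C} and \eqref{P} with $\lambda=2/t^2$.
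\end{proof}

\section{Recovery of a prescribed signal}\label{sec:signal}
In Theorem \ref{thm:main} we chose the whole data vector. We now fix the signal in \eqref{model} and choose only the noise. The result extends the example of \cite{ZL} to every sparse signal and every redundant matrix with a small enough isometry constant.

\begin{theorem}\label{thm:signal}
Let the columns of $A$ be linearly dependent, let $s\ge2$ and $1\le k\le s$, and suppose that $\delta:=\delta_{k+s}$ satisfies $c_s(1-\delta)^2>1$. Let $\|x^*\|_0=k$, let $\xi$ be the smallest modulus of a nonzero entry of $x^*$, and let
\[
\xi/\sqrt{c_s}\le\tau<(1-\delta)\xi.
\]
There exists $\eta\in\R^m$ with $\|A^\top\eta\|_\infty\le\tau$ such that the following hold for $b=Ax^*+\eta$ and $\sigma=\|\eta\|_2$:
\begin{itemize}
\item[(i)] $x^*$ is the unique optimal solution of \eqref{C}.
\item[(ii)] For no $\lambda>0$ does \eqref{P} have an optimal solution with $k\le\|x\|_0\le s$.
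\item[(iii)] There is $\zeta>0$ such that, for all data $b'$ with $\|b'-b\|_2\le\zeta$, Item (ii) still holds and every optimal solution of \eqref{C} with noise level $\sigma+\zeta$ has the same support as $x^*$.
\end{itemize}
\end{theorem}
\begin{proof}
We first construct $\eta$. Let $S:=\supp(x^*)$, and let $Q$ be the orthogonal projector onto the orthogonal complement of $\mathrm{span}\{a_i:i\in S\}$. If $z$ is supported outside $S$ and $\|z\|_0\le s$, then $QAz=A(z+w)$ for some $w$ supported in $S$. Hence $\|QAz\|_2^2\ge(1-\delta)\|z\|_2^2$. In particular, $0<\|Qa_i\|_2\le1$ for $i\notin S$.

Let $\widetilde A$ have the columns $Qa_i/\|Qa_i\|_2$ for $i\notin S$. Its lower restricted isometry constant of order $s$ is at most $\delta$, and $c_s(1-\delta)>1$. Its columns are linearly dependent, because $A$ has a nonzero null vector and no such vector is supported in $S$. Thus $\widetilde A$ satisfies H1.

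Let $K$, $\theta$ and $v$ be given by Proposition \ref{prop:ext} for $\widetilde A$, and set
\[
\eta:=\tau v,\qquad\alpha:=\frac{\tau^2}{1-\delta},\qquad\beta:=\theta\tau^2.
\]
Then $\langle a_i,\eta\rangle=0$ for $i\in S$, and $|\langle a_i,\eta\rangle|\le\tau$ for all $i$. Moreover, $\sigma^2=\beta K$, and $b$ is a combination of at most $k+K$ columns of $A$. The bounds on $\tau$ give
\begin{equation}\label{ab}
\alpha<(1-\delta)\xi^2\le\xi^2<\beta.
\end{equation}

Let $z$ have support $T$ with $|T|\le s$, and put $h:=z-x^*$. Then
\begin{equation}\label{swap}
\begin{aligned}
\|Az-b\|_2^2&=\sigma^2+\|Ah\|_2^2-2\langle h,A^\top\eta\rangle\\
&\ge\sigma^2+(1-\delta)\|h\|_2^2-2\tau\sum_{i\in T\setminus S}|h_i|\\
&\ge\sigma^2+(1-\delta)\xi^2\,|S\setminus T|-\alpha\,|T\setminus S|.
\end{aligned}
\end{equation}
The last step uses $|h_i|\ge\xi$ on $S\setminus T$ and $(1-\delta)t^2-2\tau t\ge-\alpha$ for all $t$.

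We now prove Item (i). The vector $x^*$ is feasible. If $|T|\le k$ and $T\ne S$, then $|S\setminus T|\ge\max\{1,|T\setminus S|\}$, so $z$ is infeasible by \eqref{ab} and \eqref{swap}. If $T=S$, the second line of \eqref{swap} shows that $z$ is feasible only when $h=0$.

For Item (ii), let $0\le j\le s-k$, so that $j<K$. By \eqref{ab} and \eqref{swap}, $\rho_{k+j}(b)^2\ge\beta K-\alpha j$. Deleting the smallest nonzero entry of $x^*$ gives $\rho_{k-1}(b)^2\le\beta K+\xi^2$. Also, $\rho_{k+K}(b)=0$. Hence
\[
\frac{K-j}{K+1}\,\rho_{k-1}(b)^2+\frac{j+1}{K+1}\,\rho_{k+K}(b)^2<\beta(K-j)\le\rho_{k+j}(b)^2.
\]
Item (i) of Lemma \ref{lem:chord} excludes the level $k+j$.

For Item (iii), choose $\zeta$ so small that these strict inequalities persist for $b'$, and that $b$ is at distance more than $\sigma+2\zeta$ from $\mathrm{span}\{a_i:i\in T\}$ whenever $|T|\le k$ and $T\ne S$. For the data $b'$ and the noise level $\sigma+\zeta$, the vector $x^*$ is feasible, and every feasible vector with at most $k$ nonzero entries has support $S$.
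\end{proof}

\begin{remark}
The condition on $\delta$ holds when $s\ge12$ and $\delta\le1/4$. The noise depends only on $S$ and $\tau$, so for $k\ge2$ the signal-to-noise ratio can be arbitrarily large. On the other hand, $\|\eta\|_2>\xi\sqrt s$, so there is no conflict with \cite{JJL}.

The proof of Item (i) applies to every noise vector orthogonal to the true columns with $\|A^\top\eta\|_\infty<(1-\delta)\xi$. Problem \eqref{P} already fails for one such vector with $\|A^\top\eta\|_\infty\le\xi/\sqrt{c_s}$. Against such noise, for large $s$ and small $\delta$, the penalty problem thus needs the weakest entry of the signal to be larger by a factor of about $\sqrt2$ or more, even with the best $\lambda$.
\end{remark}

\section{Other penalty problems}\label{sec:other}
We show that the same data defeat two natural modifications of \eqref{P}. The first changes the fidelity term.

\begin{theorem}
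Assume H1. Let $\phi$ in \eqref{Pphi} be positive on $(0,\infty)$, and suppose that $\phi(z)/z^q$ is nonincreasing for some $q$ with $2\le q\le2c_s(1-\delta_s)$. Then for all $b$ in a neighborhood of $v$ and all $\lambda>0$, each nonzero optimal solution of \eqref{Pphi} has more than $s$ nonzero entries.
\end{theorem}
\begin{proof}
Let $1\le j\le s$ and $t:=j/((1-\delta_s)\theta K)$. Since $\theta>c_s$, we have $qt/2<j/K<1$. By Item (ii) of Lemma \ref{lem:chord} and \eqref{rdelta}, $\rho_j(v)^2\ge(1-t)\rho_0(v)^2$. The assumption on $\phi$ and Bernoulli's inequality give
\[
\phi(\rho_j(v))\ge(1-t)^{q/2}\phi(\rho_0(v))\ge\Big(1-\frac{qt}2\Big)\phi(\rho_0(v))>\Big(1-\frac jK\Big)\phi(\rho_0(v)).
\]
As $\phi(\rho_K(v))=0$, the inequality in Item (i) of Lemma \ref{lem:chord} holds for the levels $0<j<K$ at $v$. By continuity it holds near $v$.
\end{proof}

The theorem always covers $\phi(z)=z$, $\phi(z)=\ln(1+z^2)$ and the Huber function. It covers any given power $z^q$ with $0<q<4$ when $s$ is large and $\delta_s$ is small. It does not cover the exact penalty functions of \cite{ZL}, which vanish on $[0,\sigma]$.

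The second modification relaxes the $\ell_0$-norm. For a concave function $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$, and for $c>0$, define
\[
J(x):=\frac12\|Ax-b\|_2^2+\sum_{i=1}^nP(|x_i|),\qquad
t_P(c):=\inf_{z>0}\Big(\frac{cz}2+\frac{P(z)}z\Big).
\]

\begin{theorem}
Assume H1, and let $b=\tau v$ with $t_P(1/c_s)<\tau<t_P(1-\delta_s)$. Then zero is the unique minimizer of $J$ among vectors with at most $s$ nonzero entries, but it is not a global minimizer. Hence every global minimizer of $J$ has more than $s$ nonzero entries.
\end{theorem}
\begin{proof}
If $1\le\|x\|_0\le s$, then
\[
J(x)-J(0)\ge\sum_{i=1}^n\Big(\frac{1-\delta_s}2x_i^2-\tau|x_i|+P(|x_i|)\Big)\ge\big(t_P(1-\delta_s)-\tau\big)\|x\|_1>0.
\]
Next, choose $z>0$ with $z/(2c_s)+P(z)/z<\tau$, and let $x:=zu/\theta$. Then $\|x\|_1=Kz$, $\|Ax\|_2^2=Kz^2/\theta$ and $\langle Ax,b\rangle=\tau Kz$. Concavity gives $\sum_iP(|x_i|)\le KP(z)$. Therefore
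\[
J(x)-J(0)\le Kz\Big(\frac z{2\theta}+\frac{P(z)}z-\tau\Big)<0.\qedhere
\]
\end{proof}

Suppose that $c_s(1-\delta_s)>1$, and let $w>0$. For a bridge penalty $P(z)=wz^p$ with $0<p<1$, the function $t_P(c)$ is proportional to $c^{(1-p)/(2-p)}$, so the interval for $\tau$ is nonempty. For the minimax concave penalty $P(z)=\int_0^z(w-t/a)_+\,dt$ of \cite{Zhang}, with $a>0$, we have $t_P(c)=w\min\{1,\sqrt{ac}\}$. The interval is then nonempty when $a<c_s$.

\section{Sharpness of the constants}\label{sec:sharp}
We test the results on the regular simplex. This is the $m\times n$ matrix with $n=m+1$ and $\langle a_i,a_j\rangle=-1/m$ for $i\ne j$. Its columns sum to zero, and $\delta_s=(s-1)/m$ for $s\le n$.

\begin{theorem}\label{thm:simplex}
Let $A$ be the regular simplex and let $b\ne0$. Then the following hold:
\begin{itemize}
\item[(i)] $\|b\|_2^2-\|Ax-b\|_2^2\le2\|x\|_0\|A^\top b\|_\infty^2$ for all $x\in\R^n$.
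\item[(ii)] For some $\lambda>0$, problem \eqref{P} has an optimal solution with $1\le\|x\|_0<0.511\,n$.
\end{itemize}
\end{theorem}

The proof is in the Appendix. By Item (i), no vector on the simplex satisfies Item (i) of Proposition \ref{prop:ext} with $\theta>2$. The limit $2$ of the constants $c_s$ is therefore best possible there. Item (ii) limits the range of Theorem \ref{thm:main}.

\begin{corollary}\label{cor:sharp}
For every $s\ge2$ there is a matrix with linearly dependent unit columns and $\delta_s<0.511$ such that, for every $b\ne0$, problem \eqref{P} has an optimal solution with $1\le\|x\|_0\le s$ for some $\lambda>0$. For $s\le22$, one can take $\delta_s=(s-1)/(2s)$.
\end{corollary}
\begin{proof}
Take the simplex with $n=\lfloor(s+1)/0.511\rfloor$. Then $0.511\,n\le s+1$, so Item (ii) of Theorem \ref{thm:simplex} applies. Also $n-1>(s-1)/0.511$, so $\delta_s<0.511$. If $s\le22$, then $n=2s+1$ also satisfies $0.511\,n\le s+1$.
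\end{proof}

\section{Numerical illustration}\label{sec:num}
We illustrate Theorem \ref{thm:main} with an example that can be solved in closed form. Let $A=[\,I\ \ W\,]\in\R^{64\times128}$, where $W$ is the orthonormal Walsh--Hadamard matrix in Sylvester order. Index its rows and its columns $w_j$ from $0$. Its entries are $\pm1/8$, and those in rows $0,1,2,3$ and columns $0,4,8$ are positive.

Consider $t_1$ columns of $I$ and $t_2$ columns of $W$, with $t_1+t_2\le7$ and Gram matrix $G$. The off-diagonal block of $G$ has spectral norm at most $\sqrt{t_1t_2}/8$. Hence $\delta_6\le3/8<5/13$, and H1 holds with $s=6$. For $\|c\|_\infty\le1$, bounding the Neumann series of $G^{-1}$ entrywise gives
\begin{equation}\label{walsh}
c^\top G^{-1}c\le\frac{t_1+t_2+t_1t_2/4}{1-t_1t_2/64}.
\end{equation}
Equality holds if the columns come from the positive block above, with $c=1$ on the columns of $I$ and $c=-1$ on those of $W$. Thus, for $j\le7$, $1/r_j$ is the right side of \eqref{walsh} with $t_1=\lceil j/2\rceil$ and $t_2=\lfloor j/2\rfloor$. Proposition \ref{prop:ext} then yields $K=7$, $\theta=160/91$ and
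\[
b=v=\frac{22}{13}(e_0+e_1+e_2+e_3)-\frac{24}{13}(w_0+w_4+w_8).
\]
For these data $\rho_j(b)^2=\|b\|_2^2-1/r_j$ for $1\le j\le7$. The values, to four decimal places, are as follows.
\[
\begin{array}{c|cccccccc}
j&0&1&2&3&4&5&6&7\\\hline
\rho_j(b)^2&12.3077&11.3077&10.0220&8.6948&6.9744&5.1353&2.7077&0\\
(1-j/7)\|b\|_2^2&12.3077&10.5495&8.7912&7.0330&5.2747&3.5165&1.7582&0
\end{array}
\]
As $\sigma$ decreases from $\|b\|_2\approx3.5082$ to $\rho_6(b)\approx1.6455$, the optimal value of \eqref{C} passes through $1,\dots,6$. All six levels lie above the chord in the last row. The optimal solutions of \eqref{P} jump from zero to exact fits with seven nonzero entries at $\lambda=91/80$. This happens well before $\lambda=2/\|A^\top b\|_\infty^2=2$, where a single column first ties with zero and where the continuation method of \cite{SIDB} starts.

\section{Conclusions}\label{sec:con}
The failure of the least square penalty is not confined to badly conditioned examples. Every matrix with linearly dependent unit columns and $\delta_s\le(s-1)/(2s+1)$, $s\ge2$, has an open set of data on which the penalty problem loses all nonzero solutions with at most $s$ nonzero entries. Under the stronger bound of Theorem \ref{thm:signal}, every sufficiently sparse signal has a noise vector for which the constrained problem recovers it and the penalty problem does not. For these matrices, an equivalence theorem must restrict the data or change the penalty, for instance to the noise-dependent penalties of \cite{ZL}.

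Two questions remain. We have placed the asymptotic threshold for $\delta_s$ between $1/2$ and $0.511$, but have not determined it. Our arguments also use the Euclidean structure, and do not treat the $\ell_1$ fidelity term considered in \cite{ZL}.

\section{Appendix: Proof of Theorem \ref{thm:simplex}}
Identify $\R^m$ with the vectors in $\R^n$ whose entries sum to zero, so that $a_i=\sqrt{n/m}\,(e_i-\mathbf 1/n)$. Then $\langle a_i,b\rangle=\sqrt{n/m}\,b_i$. Let $g(T)$ be the squared norm of the projection of $b$ onto $\mathrm{span}\{a_i:i\in T\}$. For $|T|<n$, this span consists of the zero-sum vectors that are constant outside $T$. Hence
\begin{equation}\label{gain}
g(T)=\sum_{i\in T}b_i^2+\frac1{n-|T|}\Big(\sum_{i\in T}b_i\Big)^2.
\end{equation}

\begin{proof}[Proof of Item (i)]
If $|T|\le n/2$, then \eqref{gain} gives $g(T)\le2|T|\|b\|_\infty^2$. If $|T|>n/2$, then $g(T)\le\|b\|_2^2\le2|T|\|b\|_\infty^2$. Take $T=\supp(x)$ and use $\|b\|_\infty\le\|A^\top b\|_\infty$.
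\end{proof}

\begin{proof}[Proof of Item (ii)]
Scale $b$ so that $\max_{T\ne\emptyset}g(T)/|T|=1$. Let $T$ attain the maximum and put $k:=|T|$. Then $k\le n-1$, since any $n-1$ columns span $\R^m$. The least squares solution $x$ on $T$ has support exactly $T$, as otherwise a smaller set would have a larger ratio. It is optimal for \eqref{P} with $\lambda=2$. Moreover, $\langle Ax,b\rangle=\|Ax\|_2^2=k$, and
\begin{equation}\label{gauge}
\langle Az,b\rangle\le\sqrt{\|z\|_0}\,\|Az\|_2\qquad\text{for all }z\in\R^n.
\end{equation}

We first determine $T$. Write $x=x^+-x^-$ for the positive and negative parts. If both are nonzero, then $\langle Ax^+,Ax^-\rangle<0$, so $\|Ax^+\|_2^2+\|Ax^-\|_2^2<k$. Applying \eqref{gauge} to $x^+$ and $-x^-$, and then the Cauchy--Schwarz inequality, gives $\langle Ax,b\rangle<k$. This is a contradiction. Replacing $b$ by $-b$ if necessary, we may assume that $x\ge0$.

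If $i\in T$, $l\notin T$ and $b_l>b_i$, then moving the entry $x_i$ to position $l$ preserves $\|Ax\|_2$ and increases $\langle Ax,b\rangle$. This contradicts \eqref{gauge}. After relabeling, therefore, $b_1\ge\dots\ge b_n$ and $T=\{1,\dots,k\}$.

Let $B_j:=b_1+\dots+b_j$ and $g_j:=g(\{1,\dots,j\})$, with $B_0=g_0=0$. For $1\le j\le k$, set
\[
d_j:=\sqrt{(n-j)(n-j+1)},\qquad h_j:=\frac{(n-j+1)b_j+B_{j-1}}{d_j}.
\]
Expanding \eqref{gain} and the definitions gives
\[
g_j-g_{j-1}=h_j^2,\qquad\frac{B_j}{n-j}-\frac{B_{j-1}}{n-j+1}=\frac{h_j}{d_j}.
\]
The sequence $h_jd_j=\sum_{l\ge j}(b_j-b_l)$ is nonnegative and nonincreasing, and $d_j$ is decreasing. Hence $\omega_j:=1/(h_jd_j+d_j)$ is increasing. Since $g_j\le j$ and $g_k=k$, summation by parts yields
\[
\sum_{j=1}^k\frac{h_j-1}{d_j}=\sum_{j=1}^k(h_j^2-1)\omega_j=\sum_{j=1}^{k-1}(g_j-j)(\omega_j-\omega_{j+1})\ge0.
\]
Using $\ln(1+1/t)\le1/\sqrt{t(t+1)}$ for $t>0$, we obtain
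\begin{equation}\label{lower}
\frac{B_k}{n-k}=\sum_{j=1}^k\frac{h_j}{d_j}\ge\sum_{j=1}^k\frac1{d_j}\ge\ln\frac n{n-k}.
\end{equation}

Finally, apply \eqref{gain} to the complement $T^c$, on which the entries of $b$ sum to $-B_k$. This gives
\[
n-k\ge g(T^c)\ge B_k^2\Big(\frac1{n-k}+\frac1k\Big),
\]
that is, $B_k/(n-k)\le\sqrt{k/n}$. Together with \eqref{lower}, this shows that $\kappa:=k/n$ satisfies $-\ln(1-\kappa)\le\sqrt\kappa$. The function $-\ln(1-\kappa)/\sqrt\kappa$ is increasing on $(0,1)$, and $-\ln0.489>0.7153>\sqrt{0.511}$. Hence $k<0.511\,n$.
\end{proof}

\end{document}
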